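# Adaptive Filters Form a Nearly Complete Class for Familywise Error Control with Independent, Censored p-Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Procedures such as AdaFilter gain power in replicability analysis by filtering hypotheses before a Bonferroni correction. We ask how far filtering can go, and whether anything else can go further. Suppose that the p-values are independent and valid, and that $\alpha<1/e$. Consider deterministic procedures that reject individual base hypotheses and ignore the sizes of p-values above a cutoff $\lambda$, as those of Holm, Hochberg and Hommel do. We prove that every such procedure with familywise error rate (FWER) at most $\alpha$ is contained, on every data set, in a leave-one-out filter with Bonferroni budget $\alpha+O(\alpha^2)$. Conversely, a filter with budget $b$ makes at most $b/(1-\lambda)$ false rejections on average. In this class, FWER control therefore implies control of the expected number of errors, and the procedure itself can be chosen from leave-one-out data at almost no cost. At $\alpha=\lambda=0.05$, an explicit filter attains at least 90% of the largest power in the class. This holds for any number of hypotheses and any prior under which the p-values are conditionally independent with nonincreasing densities. Once the non-null p-values are halved, such a filter also matches the error-free discoveries of any level-$\alpha$ procedure, with or without a cutoff.

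## 1. Introduction

A finding is more credible when it appears in several independent studies. In a high-throughput experiment, the same repetition is also a source of power: a gene that stands out in one study is a promising candidate in the others. The difficulty is to use the data for both purposes while keeping a frequentist guarantee.

The partial conjunction (PC) framework [1] formalizes the first purpose. For each of $M$ features measured in $n$ studies, it tests whether at least $r$ of the $n$ base hypotheses are non-null. Wang, Gui, Su, Sabatti and Owen [17] showed how to serve the second purpose as well. Their AdaFilter procedure corrects only for features that already show a signal in $r-1$ studies, and it can be far more powerful than a direct correction for all $M$ features.

Their work leaves a basic question open. Is filtering one device among many, or is it the reason that power can be gained at all? They also note that AdaFilter needs $r$ to be fixed in advance, and they attribute its gain to a failure of monotonicity. Tran [16] has since sharpened AdaFilter's corrections and shown them to be optimal within a family of transformations of its statistics.

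General theory does not answer the question. Admissible procedures are closed tests [5, 13], but closure leaves exponentially many local tests unspecified. Exactly optimal FWER procedures have been computed for exchangeable models, with three hypotheses in [14] and up to 21 in [3]. Replicability problems have thousands of hypotheses, and their useful structure is not exchangeable.

In this paper we show that, for a broad class of procedures, filtering is essentially all there is. We assume independent valid p-values and $\alpha<1/e$. The class consists of the deterministic procedures that reject base hypotheses and ignore the sizes of p-values above a cutoff. Within it, FWER control is equivalent to a single leave-one-out Bonferroni inequality, up to a factor $1+O(\alpha)$ in the level when the cutoff is $\alpha$. The sufficiency of the inequality follows from a standard argument. Its necessity is our main result.

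The characterization has three consequences for this class.

- FWER control implies control of the expected number of false rejections.
- One may choose among arbitrarily many valid procedures by looking at leave-one-out data. In particular, one may choose $r$.
- Maximizing power reduces to a separate Neyman–Pearson problem at each data set, which can be solved explicitly for structured priors.

The class includes tests of replication in all $n$ studies, and claims of replication in $r$ studies that name those studies. We show that the characterization fails without a cutoff, and also for $r<n$ when the studies need not be named. In those two cases we prove a weaker form of optimality, up to a constant factor in the non-null p-values.

The reason for necessity can be described informally. Take any data set and look at its nonsignificant entries. For each one, ask how small it would have to become, with everything else unchanged, in order to be rejected. If these thresholds sum to noticeably more than $\alpha$, some valid null distribution moves exactly one entry below its threshold with probability more than $\alpha$. A valid procedure must therefore obey a Bonferroni budget at every data set, however it was designed.

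Section 2 sets up the problem and Section 3 defines filters. Section 4 states the results and compares them with earlier work. Section 5 concludes, and the proofs are in Section S1.

## 2. Multiple testing for replicating signals

### 2.1. Problem setup

We observe an $n\times M$ matrix $P$ of p-values for base hypotheses $H_{0ij}$, with one row per study and one column per feature. We write $h=(i,j)$ for an entry and $m=nM$. The case $n=1$ is ordinary multiple testing.

A *configuration* consists of a set $N$ of null entries and a law for $P$. Under this law the entries are independent, and
$$\mathbb P(P_h\le\gamma)\le\gamma\qquad(h\in N,\ 0\le \gamma\le1).$$
Null p-values may be discrete or conservative, and non-null p-values are arbitrary. This is the finite-sample model of [17].

A *procedure* is a Borel map $R$ from $[0,1]^m$ to sets of entries. With $V=|R(P)\cap N|$, the FWER is $\mathbb P(V\ge1)$ and the per-family error rate (PFER) is $\mathbb E(V)$. A procedure is *valid at level $\alpha$* if its FWER is at most $\alpha$ in every configuration.

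The PC null $H_{0j}^{r/n}$ states that column $j$ has fewer than $r$ non-null entries. Let $\hat r_j$ be the number of entries that $R$ rejects in column $j$. If $R$ is valid, then rejecting $H_{0j}^{r/n}$ for all $j$ and all $r\le\hat r_j$ controls the FWER simultaneously over $j$ and $r$. Conversely, any procedure that controls the FWER for the nulls $H_{0j}^{n/n}$ gives a valid $R$, by rejecting every entry of each rejected column.

### 2.2. Procedures with a cutoff

Fix $\lambda\in(0,1)$. The *censored* version $\bar x$ of $x\in[0,1]^m$ has $\bar x_h=x_h$ if $x_h\le\lambda$, and $\bar x_h=1$ otherwise. It lies in $\mathcal Z=([0,\lambda]\cup\{1\})^m$. For $z\in\mathcal Z$, the entries in
$$O(z)=\{h:z_h=1\}$$
are called *open*, and the others are called *significant*. We write $z^{h\to y}$ for $z$ with entry $h$ replaced by $y$.

**Definition 2.1 (Cutoff).** A procedure has cutoff $\lambda$ if $R(x)\subseteq R(\bar x)$ for every $x$.

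Any procedure that ignores the sizes of p-values above $\lambda$ has cutoff $\lambda$. At level $\alpha$, the Holm, Hochberg, Hommel, fixed-sequence and graphical Bonferroni procedures have cutoff $\alpha$. AdaFilter Bonferroni also ignores the sizes of p-values above $\alpha$. Closed testing with Fisher's combination does not. The definition imposes no symmetry, monotonicity or stepwise form.

## 3. The idea of leave-one-out filtering

To test an entry, we hide it by making it open. We then divide a fixed budget among all open entries, using the remaining censored data in any way we like. The hidden entry is rejected if its p-value is at most its share. Entries whose share is zero have been filtered out.

### 3.1. Definition of filters

**Definition 3.1 (Filter).** An *allocation with budget $b$* is a (universally) measurable map $t:\mathcal Z\to[0,\lambda]^m$ such that
$$\sum_{h\in O(z)}t_h(z)\le b\qquad\text{for every }z\in\mathcal Z.\tag{1}$$
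The corresponding *filter* is
$$R_t(x)=\{h:x_h\le t_h(\bar x^{h\to1})\}.$$

For a small example, take $\lambda=0.05$, $b=0.0475$ and the following p-values.

| | Feature 1 | Feature 2 | Feature 3 | Feature 4 |
|---|---|---|---|---|
| Study 1 | 0.020 | 0.030 | 0.6 | 0.4 |
| Study 2 | 0.015 | 0.7 | 0.3 | 0.8 |

Divide the budget equally among the open entries whose partner in the same column is significant. Hiding either entry of feature 1 leaves two such entries, so its threshold is $0.02375$. Both entries of feature 1 are rejected. Holm's procedure at level $0.05$ rejects nothing in either study.

### 3.2. AdaFilter as a filter

Let $2\le r\le n$ and $k=n-r+1$, and let $x_{(1)j}\le\dots\le x_{(n)j}$ be the sorted column $j$. Put $F_j(x)=kx_{(r-1)j}$ and $S_j(x)=kx_{(r)j}$. AdaFilter Bonferroni [17] rejects $H_{0j}^{r/n}$ when $S_j(x)<\gamma_0(x)$, where
$$\gamma_0(x)=\max\big\{\gamma\in[0,\alpha]:\gamma\,\#\{j:F_j(x)<\gamma\}\le\alpha\big\}.$$

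**Proposition 3.2.** *For $\lambda\ge\alpha/k$, the map*
$$t_{ij}(z)=k^{-1}\gamma_0(z)\,1\{F_j(z)<\gamma_0(z)\}$$
*is an allocation with budget $\alpha$. Whenever AdaFilter Bonferroni rejects $H_{0j}^{r/n}$, the filter $R_t$ rejects the $r$ smallest entries of column $j$.*

### 3.3. The water-filling filter

A model for the signals tells us where the budget is best spent. A *prior* $\Pi$ is the law of a parameter $\theta$ that determines three things:

- the null set $N$;
- nonincreasing densities $f_h$ on $(0,1)$, jointly measurable in their argument and $\theta$, with $f_h\equiv1$ for $h\in N$;
- gains $w_h\in[0,1]$, with $w_h=0$ for $h\in N$.

Given $\theta$, the p-values are independent with densities $f_h$. The law of $\theta$ is unrestricted. It can describe replication patterns, spatial clusters, networks or unknown hyperparameters. Power is
$$\mathrm{Pow}_\Pi(R)=\mathbb E\sum_{h\in R(P)}w_h .$$
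Unit gains on the non-nulls give the expected number of true discoveries. One may instead reward only entries of features that replicate.

Put $\bar f_h(y)=f_h(y)$ for $y\le\lambda$, and $\bar f_h(1)=\int_\lambda^1f_h$. For $h\in O(z)$ and $0<y\le\lambda$, define
$$G_h(y;z)=\mathbb E\Big[w_hf_h(y)\prod_{g\ne h}\bar f_g(z_g)\Big].$$
This function is nonincreasing in $y$.

**Definition 3.3 (Water-filling filter).** Let $\ell_h(c)$ and $\ell_h^+(c)$ be the lengths of the subsets of $(0,\lambda]$ on which $G_h(\cdot\,;z)>c$ and $G_h(\cdot\,;z)\ge c$, respectively. Set
$$c(z)=\inf\Big\{c\ge0:\sum_{h\in O(z)}\ell_h(c)\le b\Big\}.$$
If $c(z)=0$, take $t_h(z)=\ell_h(0)$. If $0<c(z)<\infty$, take $t_h(z)$ between $\ell_h(c(z))$ and $\ell_h^+(c(z))$, with a common interpolation fraction chosen so that the sum is $b$. If $c(z)=\infty$, take $t(z)=0$. We denote the resulting filter by $R^{\Pi,b}$.

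For example, in a model like that of [8], features independently have non-null pattern $u\subseteq\{1,\dots,n\}$ with probability $\pi_u$, where $\pi_\emptyset>0$. Let $f_i$ be the non-null density in study $i$, and let $\bar f_{l,u}$ be the censored density in study $l$ under pattern $u$. With unit gains,
$$G_{ij}(y;z)\ \propto\ f_i(y)\,\frac{\sum_{u\ni i}\pi_u\prod_{l\ne i}\bar f_{l,u}(z_{lj})}{\sum_u\pi_u\prod_l\bar f_{l,u}(z_{lj})},$$
with a constant common to all entries. Hiding an entry changes this expression in only one column.

## 4. Theoretical properties of filters

For $0<\alpha<1/e$, let $\alpha^*\in(0,1)$ solve
$$\alpha^*e^{-\alpha^*}=\alpha .$$
Then $\alpha^*=\alpha+\alpha^2+O(\alpha^3)$. For $\alpha=0.05$ we have $\alpha^*\approx0.0527$.

### 4.1. A local characterization of FWER control

**Theorem 4.1 (Sufficiency).** *In every configuration, a filter with budget $b$ has $\mathrm{FWER}\le\mathrm{PFER}\le b/(1-\lambda)$.*

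In particular, $R^{\Pi,b}$ controls errors whether or not $\Pi$ is correct. The same is true if the prior used at $z$ is estimated from $z$.

For the converse, we attach to any procedure $R$ the thresholds
$$t_h^R(z)=\sup\{y\in[0,\lambda]:h\in R(z^{h\to y})\},\qquad\sup\emptyset=0 .$$

**Theorem 4.2 (Necessity).** *Let $R$ be valid at level $\alpha<1/e$. Then $t^R$ is an allocation with budget $\alpha^*$. If $R$ has cutoff $\lambda$, then*
$$R(x)\subseteq R_{t^R}(x)\qquad\text{for every }x\in[0,1]^m .$$

Take $\lambda=\alpha$. Inequality (1) is then sufficient for validity when $b=\alpha-\alpha^2$, and necessary when $b=\alpha+\alpha^2+O(\alpha^3)$. Neither bound depends on $m$. The requirement of error control for all $2^m$ null sets has been reduced to one linear inequality at each censored data set.

**Corollary 4.3.** *Let $R$ be valid at level $\alpha<1/e$ and have cutoff $\lambda$.*

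*(a) Its PFER is at most $\alpha^*/(1-\lambda)$ in every configuration.*

*(b) If $R$ is equivariant under permutations of the entries, it rejects $h$ only when*
$$x_h\le\frac{\alpha^*}{1+\#\{g\ne h:x_g>\lambda\}} .$$

At $\alpha=\lambda=0.05$, no valid procedure in the class makes more than $0.0555$ false rejections on average. Part (b) says that the adaptive Bonferroni procedure [4, 7] is uniformly most powerful among the symmetric members of the class, up to a factor $1+O(\alpha)$ in the level when $\lambda=\alpha$.

**Remark 4.1.** The constants $1/(1-\lambda)$ and $\alpha^*$ in the two theorems cannot be improved uniformly in $m$. For $\alpha>1/e$, no bound on the budget holds uniformly in $m$.

### 4.2. Choosing the procedure from the data

Inequality (1) constrains each $z$ separately. We can therefore use a different procedure at every $z$.

**Corollary 4.4.** *Let $R^{(1)},R^{(2)},\dots$ be valid at level $\alpha<1/e$, each with cutoff $\lambda$. Let $\sigma:\mathcal Z\to\{1,2,\dots\}$ be any Borel selection rule. Reject $h$ when it is rejected by the procedure with index $\sigma(\bar P^{h\to1})$. The resulting PFER is at most $\alpha^*/(1-\lambda)$. If the candidates are filters with budget $b$, the bound is $b/(1-\lambda)$.*

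For instance, an analyst may try many procedures and pick the one with the most discoveries on the censored data. She may then report each of its discoveries for which the same procedure would have won with that p-value hidden. The cost does not depend on how many procedures she tried.

Apply this to the filters of Proposition 3.2 with $\lambda=\alpha$ and $r=2,\dots,n$. It gives a version of AdaFilter in which $r$ is selected from leave-one-out data, the replicating studies are named, and the PFER is at most $\alpha/(1-\alpha)$.

### 4.3. Optimal power

**Theorem 4.5 (Optimality with a cutoff).** *Let $\Pi$ be any prior as in Section 3.3.*

*(a) The filter $R^{\Pi,b}$ maximizes $\mathrm{Pow}_\Pi$ among filters with budget $b$.*

*(b) Let $\alpha<1/e$ and $b=\alpha(1-\lambda)$. Then $R^{\Pi,b}$ is valid at level $\alpha$, and*
$$\mathrm{Pow}_\Pi(R^{\Pi,b})\ \ge\ (1-\lambda)e^{-\alpha^*}\ \mathrm{Pow}_\Pi(R)$$
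*for every procedure $R$ that is valid at level $\alpha$ and has cutoff $\lambda$.*

The factor exceeds $0.90$ at $\alpha=\lambda=0.05$ and is about $0.98$ at $\alpha=\lambda=0.01$. It does not depend on $n$, $M$ or $\Pi$.

The improvement over AdaFilter can be large. Let $n=r=2$, and let one feature, chosen uniformly at random, carry the only signal. Suppose that its two p-values are uniform on $(0,M^{-0.8})$ and $(0,M^{-0.4})$. About $2M^{1/2}$ null features have $F_j<M^{-1/2}$. Hence $\gamma_0<M^{-1/2}$ with probability tending to one, and AdaFilter Bonferroni finds the feature with probability tending to zero.

Now split $b/2$ equally among the open entries of study 2 whose partner is at most $M^{-0.8}$. Split the other half among the open entries of study 1 whose partner is at most $M^{-0.4}$. The two thresholds have orders $M^{-0.2}$ and $M^{-0.6}$, so this filter finds both entries with probability tending to one. By Theorem 4.5(a), so does the water-filling filter with unit gains.

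We next allow competitors that are randomized, have no cutoff, and are valid only for exactly uniform nulls. We call a possibly randomized rule *$\beta$-valid* if its FWER is at most $\beta$ whenever the null p-values are independent uniforms and the non-null p-values are fixed numbers. Every rule is $1$-valid, including a Bayes rule that knows $\Pi$. Let $\Pi_\lambda$ be the prior obtained from $\Pi$ by multiplying all non-null p-values by $\lambda$.

**Theorem 4.6 (Comparison with arbitrary rules).** *Let $\alpha\in(0,1)$ and $\beta\in(0,1]$. Put $\lambda=\alpha/(\alpha+\beta)$ and $b=\alpha(1-\lambda)$. For every prior $\Pi$ as in Section 3.3 and every $\beta$-valid rule $R$, the level-$\alpha$ filter $R^{\Pi_\lambda,b}$ satisfies*
$$\mathrm{Pow}_{\Pi_\lambda}(R^{\Pi_\lambda,b})\ \ge\ \mathbb E_\Pi\Big[1\{V=0\}\sum_{h\in R(P)}w_h\Big].$$

The right side counts the discoveries that $R$ makes on runs without an error. It differs from $\mathrm{Pow}_\Pi(R)$ by at most $\beta\,\mathbb E\sum_hw_h$.

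Against a rule at the same level, the filter needs the non-null p-values to be smaller by a factor of two. Against an unrestricted Bayes rule it needs the factor $1+1/\alpha$. A factor $1/\alpha$ is unavoidable there, even for $m=1$: a Bayes rule may always reject a hypothesis known to be false, whereas a valid procedure rejects only p-values at most $\alpha$.

### 4.4. The cost of complete monotonicity

Following [17], a procedure is *completely monotone* if lowering p-values never removes a rejection. AdaFilter is not completely monotone. The next result shows that this cannot be repaired while keeping the gain. Part (a) needs no cutoff and also covers the false discovery rate (FDR).

**Theorem 4.7.** *Let $\mathcal R$ be a completely monotone procedure for the nulls $H_{0j}^{r/n}$. Suppose that it controls the FWER, the PFER or the FDR at level $\alpha$ in every configuration.*

*(a) For each set $u$ of $r-1$ studies, $\mathcal R$ is contained in a procedure $\mathcal R_u$ that ignores the studies in $u$. This procedure controls the same error rate for the $M$ global nulls of the remaining studies.*

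*(b) Suppose also that $r=n$, that the error rate is the FWER with $\alpha<1/e$, and that $\mathcal R$ has cutoff $\lambda$ and is equivariant under permutations of the features. Then it rejects feature $j$ only if*
$$x_{ij}\le\frac{\alpha^*}{1+\#\{l\ne j:x_{il}>\lambda\}}\qquad\text{for every study }i .$$

When signals are sparse, the nulls are uniform and $\lambda=\alpha$, the denominator in (b) is close to $(1-\alpha)M$. Such a procedure pays essentially the full multiplicity in every study, as a direct Bonferroni correction does.

### 4.5. Extensions and related literature

#### 4.5.1. Limits of the characterization

Theorem 4.2 concerns procedures that have a cutoff and name the entries they reject. Neither restriction can be dropped.

**Proposition 4.8.** *Fix $\alpha\in(0,1/e)$. There is $\kappa>0$ such that the following hold for all large $m$ and $M$.*

*(a) Some procedure is valid at level $\alpha$ and has PFER at least $\kappa\sqrt m$ in some configuration.*

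*(b) Some procedure for the nulls $H_{0j}^{2/3}$ has cutoff $\alpha$, controls their FWER at level $\alpha$ in every configuration, and has PFER at least $\kappa M$ in some configuration.*

Both examples use the noise in the data as a hidden coin. They make many errors at once on a rare event.

#### 4.5.2. Pooling evidence when $r<n$

For $r<n$, several weak entries can establish replication even though none of them can be named. Filters extend to this case by hiding several entries at once.

Let $k=n-r+1$. A *slot* at $z$ is a pair $(j,W)$ in which column $j$ has exactly $r-1$ significant entries and $W$ is a nonempty set of its open entries. For $y\in(0,\lambda]^W$, put
$$G_{j,W}(y;z)=\mathbb E\Big[1\{H_{0j}^{r/n}\text{ false}\}\prod_{h\in W}f_h(y_h)\prod_{g\notin W}\bar f_g(z_g)\Big].$$
Let $A_{j,W}(z)=\{y:G_{j,W}(y;z)>c(z)\}$. Here $c(z)\in[0,\infty]$ is the smallest level at which these sets have total volume at most $\alpha(1-\lambda)^k$.

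The *pooled filter* rejects $H_{0j}^{r/n}$ if column $j$ of $\bar x$ has at least $r$ significant entries and
$$x_W\in A_{j,W}(\bar x^{W\to1})$$
for every set $W$ obtained by removing $r-1$ of those entries. Let $K$ be the number of false PC nulls.

**Theorem 4.9.** *Whatever prior is used to construct it, the pooled filter has PFER at most $\alpha$ for the nulls $H_{0j}^{r/n}$ in every configuration. Let $\Pi$ be a prior as in Section 3.3, and let $\mathcal R$ be a $\beta$-valid rule for these nulls. The pooled filter constructed from $\Pi_\lambda$ makes, on average under $\Pi_\lambda$, at least*
$$\mathbb E_\Pi\big[\,|\mathcal R(P)|\,1\{\mathcal R\text{ makes no error}\}\big]-\varepsilon\,\mathbb E(K)$$
*true discoveries, where*
$$\varepsilon=\binom n{r-1}\frac{\beta\{(1+\lambda)^k-1\}}{\alpha(1-\lambda)^k}.$$

Since $\varepsilon\to0$ as $\lambda\to0$, any given accuracy is reached by a scaling that does not depend on $M$ or $\Pi$.

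#### 4.5.3. Comparison with other work

The proof of Theorem 4.1 is the leave-one-out argument used for adaptive Bonferroni procedures [4, 7] and, in a related form, for AdaFilter [17]. Weights that depend on censored p-values appear in [9, 12]. These works construct particular valid procedures. To our knowledge, the converse in Theorem 4.2 is new.

The closest result to Corollary 4.3(a) that we know is due to Gordon [6]. It bounds the ratio of worst-case PFER to worst-case FWER for monotone step-down procedures under arbitrary dependence. Optimality among monotone procedures is studied in [10]. The argument for Theorem 4.7(a) is the multiple testing analogue of one used by Wang and Owen [18] for a single PC null.

Water-filling with fixed thresholds goes back to Spjøtvoll [15]. Theorem 4.2 shows that applying it at every censored data set comes close to the optimum over the whole class. The exact solutions in [3, 14] use exchangeable models, uniform nulls and a specified alternative, and have no cutoff. They are covered by Theorem 4.6 with $\beta=1$, and not by Theorem 4.5. The coupling behind Theorems 4.6 and 4.9 is a form of p-value masking [2, 11].

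## 5. Conclusion

For independent valid p-values and $\alpha<1/e$, every deterministic FWER procedure with a cutoff that rejects base hypotheses is contained in an adaptive filter with nearly the same budget. The design of such procedures therefore comes down to where the budget is spent, and a prior answers that question explicitly. AdaFilter is one allocation among many. Its failure of complete monotonicity is shared by every procedure that obtains a comparable gain.

The results are theoretical, and we report no simulations or data analyses. Theorem 4.2 uses the requirement of validity for discrete null p-values. For rules that need to be valid only under exactly uniform nulls, we have only the comparisons in Theorems 4.6 and 4.9. We do not characterize FDR control, or error control under dependence within a study.

# Supplementary Information

## S1. Proofs

### S1.1. Proof of Proposition 3.2

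The thresholds are at most $\alpha/k\le\lambda$. A column with $F_j(z)<\gamma_0(z)$ has at least $r-1$ significant entries, and hence at most $k$ open ones. The sum in (1) is therefore at most $\gamma_0(z)\,\#\{j:F_j(z)<\gamma_0(z)\}\le\alpha$.

Suppose that $S_j(x)<\gamma_0(x)$. Let $h=(i,j)$ be one of the $r$ smallest entries of the column, and put $z=\bar x^{h\to1}$. Since $z\ge x$ coordinatewise, $\gamma_0(z)\ge\gamma_0(x)$. The other $r-1$ of these entries are below $\lambda$, so they are unchanged in $z$. Thus $F_j(z)\le S_j(x)<\gamma_0(z)$, and
$$x_h<\gamma_0(x)/k\le\gamma_0(z)/k=t_h(z).\qquad\square$$

### S1.2. Proof of Theorem 4.1

Let $h\in N$ and $T_h=t_h(\bar P^{h\to1})$. This threshold is independent of $P_h$, and $\mathbb P(P_h>\lambda)\ge1-\lambda$. On the event $P_h>\lambda$ we have $\bar P^{h\to1}=\bar P$. Therefore
$$\mathbb P(P_h\le T_h)\le\mathbb E(T_h)\le\frac{\mathbb E[T_h1\{P_h>\lambda\}]}{1-\lambda}=\frac{\mathbb E[t_h(\bar P)1\{h\in O(\bar P)\}]}{1-\lambda}.$$
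Sum over $h\in N$ and apply (1). $\square$

### S1.3. Proof of Theorem 4.2 and Remark 4.1

Each set $\{z:t_h^R(z)>c\}$ with $c\ge0$ is a projection of a Borel set. Hence $t^R$ is universally measurable.

**Step 1: an elementary inequality.** Let $a_h\in(0,1)$ be finitely many numbers with sum $s\le1$. We claim that
$$\sum_ha_h\prod_{g\ne h}(1-a_g)\ge se^{-s}.\tag{S1}$$
By Jensen's inequality with weights $a_h/s$,
$$\log\sum_h\frac{a_h}s\prod_{g\ne h}(1-a_g)\ \ge\ \sum_g\Big(1-\frac{a_g}s\Big)\log(1-a_g)\ \ge\ \sum_g(1-a_g)\log(1-a_g)\ \ge\ -s .$$
The second inequality uses $s\le1$. The third uses $(1-a)\log(1-a)\ge-a$.

**Step 2: the budget.** Suppose that $\sum_{h\in O(z)}t_h^R(z)>\alpha^*$ for some $z$. Choose $s\in(\alpha^*,1)$ strictly below this sum. By the definition of $t^R$, there are a set $N\subseteq O(z)$ and numbers $y_h\in(0,\lambda]$, $h\in N$, such that
$$h\in R(z^{h\to y_h})\quad(h\in N),\qquad\sum_{h\in N}y_h\ge s .$$
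Choose $a_h\in(0,y_h]$ with $\sum_{h\in N}a_h=s$.

Consider the following configuration. Each entry $g\notin N$ is non-null and equals $z_g$. The entries $h\in N$ are independent nulls, equal to $y_h$ with probability $a_h$ and to $1$ otherwise. They are valid p-values because $a_h\le y_h$.

If $h$ is the only null entry that differs from $1$, then $P=z^{h\to y_h}$ and $h$ is falsely rejected. These events are disjoint. By (S1), and since $se^{-s}$ is strictly increasing on $[0,1]$,
$$\mathrm{FWER}\ge se^{-s}>\alpha^*e^{-\alpha^*}=\alpha .$$
This contradicts validity.

**Step 3: containment.** We first note that $h\in R(x)$ implies $x_h\le\alpha$. To see this, let $h$ be the only null and fix the other entries at their values in $x$. Let $P_h=x_h$ with probability $x_h$, and $P_h=1$ otherwise. The FWER in this configuration is at least $x_h$.

Now suppose that $R$ has cutoff $\lambda$ and $h\in R(x)$. Then $h\in R(\bar x)$, so $\bar x_h\le\alpha<1$. Hence $x_h\le\lambda$. With $z=\bar x^{h\to1}$ we have $\bar x=z^{h\to x_h}$, and so $x_h\le t_h^R(z)$. $\square$

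**Proof of Remark 4.1.** Consider the allocation $t_h(z)=\min\{\lambda,b/|O(z)|\}$ for $h\in O(z)$. When all entries are uniform nulls, its PFER is
$$m\,\mathbb E\min\{\lambda,\ b/(1+B)\},\qquad B\sim\mathrm{Bin}(m-1,1-\lambda).$$
This tends to $b/(1-\lambda)$ as $m\to\infty$.

Next let $m\ge b/\lambda$, and reject $h$ when it is the only significant entry and $x_h\le b/m$. This procedure has cutoff $\lambda$, and its thresholds sum to $b$ at $z=(1,\dots,1)$. For $h\in N$, put $a_h=\mathbb P(P_h\le b/m)$, and let $s=\sum_{h\in N}a_h\le b$. An error requires exactly one null entry to be at most $b/m$. Thus
$$\mathrm{FWER}\le\sum_{h\in N}a_he^{-(s-a_h)}\le e^{b/m}se^{-s}.$$
For large $m$, the procedure is therefore valid at level $\alpha$ for any fixed $b<\alpha^*$. If $\alpha>1/e$, it is valid for any fixed $b$. $\square$

### S1.4. Proofs of Corollaries 4.3 and 4.4

Corollary 4.3(a) combines Theorems 4.1 and 4.2. For (b), exchanging two open entries leaves $z$ unchanged. Equivariance therefore makes $t_h^R(z)$ the same for all $h\in O(z)$, and it is at most $\alpha^*/|O(z)|$. Take $z=\bar x^{h\to1}$.

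For Corollary 4.4, let $t^{(l)}$ be the allocation that Theorem 4.2 attaches to $R^{(l)}$. If $R^{(l)}$ is given as a filter, use its own allocation instead. Then $t(z)=t^{(\sigma(z))}(z)$ satisfies (1) with the same budget, and $R_t$ contains the selected rejections. Apply Theorem 4.1. $\square$

### S1.5. Proof of Theorem 4.5

Let $\mu$ be the product, over all entries, of Lebesgue measure on $[0,\lambda]$ plus a unit mass at $1$. Given $\theta$, the vector $\bar P$ has density $\prod_g\bar f_g$ with respect to $\mu$. For any measurable functions $\varphi_h(y;z)\in[0,1]$, Tonelli's theorem gives
$$\mathbb E\sum_hw_h1\{P_h\le\lambda\}\,\varphi_h(P_h;\bar P^{h\to1})=\int\sum_{h\in O(z)}\int_0^\lambda\varphi_h(y;z)G_h(y;z)\,dy\,\mu(dz).\tag{S2}$$
Taking $\varphi\equiv1$ shows that $\sum_h\int G_h\,dy$ is finite for $\mu$-almost every $z$. At such a $z$, the level $c=c(z)$ is finite.

The function $\ell_h$ is right-continuous, and its left limit at $c>0$ is $\ell_h^+(c)$. Hence $\sum_h\ell_h(c)\le b$, and if $c>0$ then also $b\le\sum_h\ell_h^+(c)$. So Definition 3.3 gives an allocation $t$ with budget $b$. Since $G_h$ is nonincreasing,
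$$\Gamma(z):=\sum_{h\in O(z)}\int_0^{t_h(z)}G_h\,dy=\sum_{h\in O(z)}\int_0^\lambda(G_h-c)_+\,dy+cb .$$
By (S2), $\mathrm{Pow}_\Pi(R^{\Pi,b})=\int\Gamma\,d\mu$.

For $\varphi\in[0,1]$ we have $\varphi G\le(G-c)_++c\varphi$. Consequently, for any $b'\ge b$,
$$\sum_{h\in O(z)}\int_0^\lambda\varphi_h\,dy\le b'\quad\Longrightarrow\quad\sum_{h\in O(z)}\int_0^\lambda\varphi_hG_h\,dy\le\frac{b'}b\,\Gamma(z).\tag{S3}$$

For a filter with allocation $t'$, take $\varphi_h(y;z)=1\{y\le t_h'(z)\}$. Then (S2) and (S3) with $b'=b$ prove (a).

For (b), validity follows from Theorem 4.1. By Theorem 4.2, $R$ is contained in a filter with budget $b'=\alpha^*\ge b$. Hence $\mathrm{Pow}_\Pi(R)\le(\alpha^*/b)\,\mathrm{Pow}_\Pi(R^{\Pi,b})$. Finally, $b/\alpha^*=(1-\lambda)e^{-\alpha^*}$. $\square$

### S1.6. Proof of Theorem 4.6

The scaled densities are nonincreasing, so $\Pi_\lambda$ is a prior. Draw $(\theta,P)$ from it. Let $U$ be an independent vector of independent uniforms. For $z\in\mathcal Z$, define
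$$Y_g^z=\begin{cases}z_g/\lambda,&g\notin O(z),\\ U_g,&g\in O(z),\end{cases}$$
and put $Y=Y^{\bar P}$.

Almost surely, every non-null entry of $P$ is significant, and $Y$ undoes its scaling. Given $\theta$, the entries of $Y$ are independent and the null entries are uniform. Thus $(\theta,Y)$ has the law specified by $\Pi$.

For $h\in O(z)$, let
$$\varphi_h(y;z)=\mathbb P\big(R(Y^z)\cap O(z)=\{h\}\ \big|\ U_h=y/\lambda\big).$$
This probability includes any randomization in $R$. The vector $Y^z$ has independent uniform entries on $O(z)$ and fixed entries elsewhere. So $\beta$-validity gives
$$\sum_{h\in O(z)}\int_0^\lambda\varphi_h(y;z)\,dy=\lambda\,\mathbb P\big(|R(Y^z)\cap O(z)|=1\big)\le\lambda\beta=b .$$

Suppose that $R(Y)$ makes no error and contains $h$. Then $h$ is non-null, so $P_h\le\lambda$. Every open entry of $\bar P$ is null, so none of them is rejected. Hence $R(Y)\cap O(\bar P^{h\to1})=\{h\}$. Given $(\theta,P)$ with $P_h\le\lambda$, this last event has probability $\varphi_h(P_h;\bar P^{h\to1})$.

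The right side of the theorem is therefore at most the left side of (S2), computed under $\Pi_\lambda$. Apply (S3) with $b'=b$. $\square$

### S1.7. Proof of Theorem 4.7

Let $\mathcal R_u(x)$ be the result of applying $\mathcal R$ after setting the rows in $u$ to zero. Complete monotonicity gives $\mathcal R(x)\subseteq\mathcal R_u(x)$.

Extend any configuration of the remaining studies by making all entries in the rows $u$ non-null and equal to zero. In the extended configuration, $H_{0j}^{r/n}$ is true exactly when all remaining entries of column $j$ are null. The rejections and the errors of $\mathcal R$ in that configuration are those of $\mathcal R_u$ in the original one. This proves (a).

For (b), let $u$ contain every study except $i$. Then $\mathcal R_u$ is a valid procedure for the $M$ base hypotheses of study $i$. It inherits the cutoff and the equivariance of $\mathcal R$, so Corollary 4.3(b) applies. $\square$

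### S1.8. Proof of Proposition 4.8

Let $C$ be a sum of independent Bernoulli variables, possibly degenerate, and let $L=\lceil2/\alpha\rceil$. For $1\le l<L$ and $p\in[0,1]$,
$$|1-p+pe^{2\pi\mathrm il/L}|^2=1-4p(1-p)\sin^2(\pi l/L)\le e^{-16p(1-p)/L^2}.$$
Since $\mathbb P(L\text{ divides }C)=L^{-1}\sum_{l=0}^{L-1}\mathbb Ee^{2\pi\mathrm ilC/L}$, this probability is within $e^{-8\operatorname{Var}(C)/L^2}$ of $1/L$. So there is $v=v(\alpha)$ such that
$$\operatorname{Var}(C)\ge v\quad\Longrightarrow\quad\frac1{2L}\le\mathbb P(L\text{ divides }C)\le\alpha .\tag{S4}$$

**(a)** Put $\eta=m^{-1/2}$, $A=\max\{4v,16/\alpha\}$ and $d=A\sqrt m$. Let $C=\#\{h:P_h>1-\eta\}$. If $C\le2\sqrt m$ and $L$ divides $C$, reject every $h$ with $P_h\le\alpha/d$. Otherwise reject nothing.

If $|N|\le d$, the Bonferroni inequality gives FWER at most $\alpha$. Suppose that $|N|>d$. Each null entry has $p_h=\mathbb P(P_h>1-\eta)\ge\eta$, and there are two cases.

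- At least $d/2$ nulls have $p_h\le1/2$. Then $\operatorname{Var}(C)\ge d\eta/4\ge v$. By (S4), the probability of any rejection is at most $\alpha$.
- More than $d/2$ nulls have $p_h>1/2$. Then $\mathbb E(C)\ge d/4\ge4\sqrt m$. Since $\operatorname{Var}(C)\le\mathbb E(C)$, Chebyshev's inequality gives $\mathbb P(C\le2\sqrt m)\le4/\mathbb E(C)\le16/A\le\alpha$.

The procedure is therefore valid. Now let all entries be uniform nulls and let $m$ be large. Given $P_h\le\alpha/d$, we have $C\sim\mathrm{Bin}(m-1,\eta)$. By (S4) and Chebyshev's inequality, the PFER is at least $(m\alpha/d)\{1/(2L)-o(1)\}$, which has order $\sqrt m$.

**(b)** Choose $\tau\in(0,\alpha]$ with $\alpha(1-\tau)/\tau\ge v$, and let $C=\#\{h:P_h\le\tau\}$. If $L$ divides $C$, reject every feature whose three p-values are at most $\tau$. Otherwise reject nothing. This procedure has cutoff $\alpha$.

Put $s=\sum_{h\in N}\mathbb P(P_h\le\tau)$. A feature with a true PC null has at least two null entries, so the FWER is at most $\tau s$. This suffices if $s\le\alpha/\tau$. Otherwise $\operatorname{Var}(C)\ge(1-\tau)s\ge v$, and (S4) bounds the FWER by $\alpha$.

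Finally, let study 1 be non-null with all p-values zero, and let the other entries be uniform nulls. Every PC null is true. For large $M$, apply (S4) conditionally on one column at a time. This shows that the PFER is at least $M\tau^2/(2L)$. $\square$

### S1.9. Proof of Theorem 4.9

Write $b=\alpha(1-\lambda)^k$. Set $A_{j,W}(z)=\emptyset$ when $(j,W)$ is not a slot at $z$.

**Error control.** Suppose that $H_{0j}^{r/n}$ is true and is rejected. Column $j$ has at most $r-1$ non-null entries. We can therefore remove $r-1$ of its significant entries so that the remaining set $W$ contains only nulls. For this $W$ we have $P_W\in A_{j,W}(\bar P^{W\to1})$.

Fix a set $W$ of at most $k$ null entries in column $j$. Each $A_{j,W}(z)$ is a lower set in $(0,\lambda]^W$, because $G_{j,W}$ is coordinatewise nonincreasing. Independent valid p-values fall in a lower set with probability at most its volume. Also, all entries of $W$ are open with probability at least $(1-\lambda)^k$, independently of the other entries. As in Section S1.2,
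$$\mathbb P\big(P_W\in A_{j,W}(\bar P^{W\to1})\big)\le(1-\lambda)^{-k}\,\mathbb E\operatorname{vol}A_{j,W}(\bar P).$$
Summing over $j$ and $W$ bounds the PFER by $b/(1-\lambda)^k=\alpha$.

**Power.** Use the coupling $(\theta,P,Y)$ of Section S1.6. Let $J(z)$ be the set of columns of $z$ with fewer than $r$ significant entries. For a slot $(j,W)$, put
$$\varphi_{j,W}(y;z)=\mathbb P\big(\mathcal R(Y^z)\cap J(z)=\{j\}\ \big|\ U_W=y/\lambda\big).$$
When the null set is $O(z)$, the true PC nulls are exactly those in $J(z)$. Hence $\beta$-validity gives
$$\sum_{(j,W)}\int\varphi_{j,W}\,dy=\sum_{(j,W)}\lambda^{|W|}\,\mathbb P\big(\mathcal R(Y^z)\cap J(z)=\{j\}\big)\le\beta\{(1+\lambda)^k-1\}=:b' .$$

Suppose that $\mathcal R(Y)$ makes no error and rejects $j$, while the pooled filter does not reject $j$. Every feature rejected by $\mathcal R(Y)$ has at least $r$ non-null entries, and these entries are significant in $\bar P$. So there is a set $W$ of significant entries in column $j$ such that, with $z=\bar P^{W\to1}$, the pair $(j,W)$ is a slot and
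$$P_W\notin A_{j,W}(z),\qquad\mathcal R(Y)\cap J(z)=\{j\}.$$
By the same change of variables as in (S2), the expected number of such features is at most
$$\int\sum_{(j,W)}\int_{A_{j,W}(z)^c}\varphi_{j,W}\,G_{j,W}\,dy\,\mu(dz)\ \le\ b'\int c(z)\,\mu(dz).$$

For every $0\le c'<c(z)$, the sets $\{G_{j,W}>c'\}$ have total volume greater than $b$. Markov's inequality then gives
$$c(z)\,b\le\sum_{(j,W)}\int G_{j,W}\,dy .$$
The $\mu$-integral of the right side is the expected number of pairs $(j,W)$ in which $H_{0j}^{r/n}$ is false and $W$ is obtained by removing $r-1$ of the significant entries of column $j$. This is at most $\binom n{r-1}\mathbb E(K)$.

The expected number of missed features is therefore at most $(b'/b)\binom n{r-1}\mathbb E(K)=\varepsilon\,\mathbb E(K)$. $\square$
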